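\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\EFA}{E_{\mathrm{FA}}}
\newcommand{\EMD}{E_{\mathrm{MD}}}
\newcommand{\lexe}{\stackrel{\cdot}{\le}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\title{Asymptotically Optimal Protocols for Joint Detection and\\
Lossless Source Coding Among Many Terminals}
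\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study joint detection and lossless source coding when finite--alphabet data
of length $n$ are spread over $m\ge2$ terminals, which share random bits and
communicate interactively by noiseless broadcast. The terminals must decide
whether the data are desirable and, if so, each must recover all of the data.
For every input, the probability of accepting with a wrong reconstruction must
be at most $e^{-nE}$. We prove that the minimum rate for data of joint type $Q$ is
\[
H(Q)-\Big[\min_\pi\frac{\calD(Q\|Q_\pi)-E}{|\pi|-1}\Big]_+,
\]
where $\pi$ ranges over the partitions of the terminals into two or more blocks
and $Q_\pi$ is the product of the block marginals. One protocol attains this
rate for all types simultaneously. The rate spent on verification can be as
small as $E/(m-1)$, whereas an appended checksum costs $E$. For memoryless
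sources, we deduce the optimal growth rate of the exponential moment of the code
length under exponential false alarm and misdetection constraints. This result
assumes that the false alarm exponent is at most $E$, and that either the order
of the moment is at most one (lengths in nats) or the misdetection exponent is
at most $E$. We also find the reliability function of multiterminal data
exchange on an interval of rates above the minimum (for positive, non--uniform
memoryless sources), the secret key capacity of a memoryless source under the
same kind of guarantee, and the minimum rate for stationary ergodic sources.
\end{abstract}

\section{Introduction}

When observations are to be kept only if they come from a source of interest,
two tasks are involved: a hypothesis test, and compression of the data that pass
it. Merhav \cite{Mer} optimized the two together for a single observer. He
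minimized an exponential moment of the code length under constraints on the
false alarm (FA) and misdetection (MD) probabilities, and he obtained universal
rules by imposing constraints on entire classes of sources.

The two tasks interfere much more when the data are spread over several
terminals. Distributed compression saves bits by relying on the dependence
between the terminals, and this dependence is the very thing being tested. If it
is not what the decoders believe, a terminal may decode data that look typical
but were never observed. The test cannot simply precede the compression, since
nobody has all the data. It cannot simply follow it either, since the
reconstruction may be false. The usual remedy is to exchange the data at the
minimum rate and then let one terminal broadcast a checksum of $nE$ nats, which
misses a disagreement with probability $e^{-nE}$. We ask how much can be gained
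by a joint design.

Two lines of earlier work bear on this question. The first is hypothesis testing
under communication constraints. Even for two terminals, the optimal exponent is
known in single--letter form only in special cases; see \cite{AC,RW,WW}, and
\cite{SHA,Wat,WG} for bounds. Katz, Piantanida and Debbah \cite{KPD} added a
reconstruction requirement to the one--way, two--terminal problem and solved the
case of testing against independence. The second line is data exchange, also
called communication for omniscience. Csisz\'ar and Narayan \cite{CN} found its
minimum rate under vanishing error probability, and Chan and Zheng \cite{CZ}
showed that this rate is given by an optimization over partitions. Tyagi and
Watanabe \cite{TW17} attained it universally, type by type. For two terminals,
an error exponent $E$ can be obtained at an extra rate $E$ by incremental
hashing, as in \cite{TVW}. To our knowledge, the price of a positive exponent
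has not been determined for three or more terminals.

Our main result, Theorem 1, gives this price exactly, for any number of
terminals, any finite alphabets, any joint type and any exponent. The terminals
share random bits, all of them reconstruct, and the error guarantee must hold
for every input. The result shows that a separate checksum can spend $m-1$ times
more on verification than is necessary. It also solves the multiterminal form of
the problem of \cite{Mer}, in the range of parameters stated in Theorem 2.

The protocol borrows from \cite{TW17} the principle that the terminal with the
largest residual entropy should speak next. The obstacle at a positive exponent
is that the tentative decoding decisions that steer such a protocol cannot be
made exponentially reliable without wasting rate. We therefore let these
decisions be wrong, and use a coloring with $O(\log n)$ bits per round to force
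any two tentative reconstructions to be either identical or entirely disjoint.
Disjoint wrong reconstructions require independent hash collisions, so their
exponents add. Colorings are a classical tool in zero--error coding
\cite{Wit,Orl}; here their role is to create this independence.

The paper is organized as follows. Section 2 sets up the model, and Section 3
contains the counting lemma behind the converse. Section 4 presents the protocol
and proves the main theorem. Section 5 applies it to joint detection and
compression, and Section 6 discusses the result through examples. Section 7
treats fixed--length protocols, secret keys and sources with memory. Section 8
concludes.

\section{Notation Conventions and Problem Formulation}

Let $\calM=\{1,\ldots,m\}$, $m\ge2$. Terminal $j$ observes
$\bx_j\in\calX_j^n$, where $\calX_j$ is finite. We write
$\bx_S=(\bx_j)_{j\in S}$, $\bx=\bx_\calM$ and
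$\calX=\calX_1\times\cdots\times\calX_m$. For a distribution $Q$ on $\calX$,
$H_Q(S)$ is the entropy of its marginal on $S$, and $H(Q)=H_Q(\calM)$. The
empirical entropy of $\bx_S$ is $\hat H(\bx_S)$, which is zero for
$S=\emptyset$. Divergence is denoted by $\calD$, logarithms are natural,
$[a]_+=\max\{a,0\}$, and $a_n\lexe b_n$ means
$\limsup\frac1n\ln(a_n/b_n)\le0$.

Put $\tau=(n+1)^{|\calX|}$. We use the following facts from the method of types
\cite{CK}. There are at most $\tau$ joint types. The type class $\calT(Q)$ has
size between $e^{nH(Q)}/\tau$ and $e^{nH(Q)}$. Under a memoryless source $P$,
its probability is between $e^{-n\calD(Q\|P)}/\tau$ and $e^{-n\calD(Q\|P)}$.
Finally, for $B\subseteq S$ and a given $\bu_B$,
\begin{equation}\label{count}
\big|\{\bu_S\mbox{ extending }\bu_B:\ \hat H(\bu_S)\le a\}\big|
\le\tau\exp\{n[a-\hat H(\bu_B)]\}.
\end{equation}

A {\it partition} $\pi$ always means a partition of $\calM$ into $|\pi|\ge2$
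non--empty blocks. Let $Q_\pi$ be the product of the marginals of $Q$ on the
blocks. A memoryless source of this form is called {\it disconnected}. Define
\begin{align}
I_\pi(Q)&=\calD(Q\|Q_\pi)=\sum_{B\in\pi}H_Q(B)-H(Q),\\
G_Q(g)&=\min_\pi\,[I_\pi(Q)-(|\pi|-1)g],\\
K(Q,E)&=\Big[\min_\pi\frac{I_\pi(Q)-E}{|\pi|-1}\Big]_+,
\qquad R(Q,E)=H(Q)-K(Q,E).
\end{align}
For $E\ge0$ we have $0\le K(Q,E)\le H(Q)$. The function $R(Q,E)$ is continuous,
and it is $1$--Lipschitz in $E$. Directly from the definitions,
\begin{equation}\label{GK}
K(Q,E)>0,\ \Delta\ge0\quad\Longrightarrow\quad
G_Q\big(K(Q,E)-\Delta\big)\ge E+\Delta.
\end{equation}

In a {\it protocol}, the terminals share random coins, independent of the data,
and broadcast bits one at a time. The coins and the transcript so far determine
whether the protocol stops and, if not, who speaks next. The bit sent may also
depend on the speaker's data. The length $L$ is the number of bits times
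$\ln2$. The final transcript and the coins determine whether the data are
accepted. If they are, each terminal outputs an estimate of $\bx$ based on its
own data, the transcript and the coins.

Let $\calA$ be the event of acceptance. Let $\calU\subseteq\calA$ be the event
that the data are accepted and some estimate is wrong, and let
$\calC=\calA\setminus\calU$. The protocol is {\it $E$--sound} if
$\Pr\{\calU|\bx\}\le e^{-nE}$ for every $\bx$.

Suppose that desirable data come from a memoryless source $P_1$, and unwanted
data from some member of a non--empty family $\calP_0$ of memoryless sources.
Given positive $\theta$, $\EFA$, $\EMD$ and $E$, the problem is
\begin{equation}\label{prob}
\begin{array}{ll}
\mbox{minimize}&\bE_1[e^{\theta L}\,|\,\calA]\\[2pt]
\mbox{subject to}&\sup_{P_0\in\calP_0}P_0(\calA)\lexe e^{-n\EFA},\\[2pt]
&P_1(\calA^c)\lexe e^{-n\EMD},\\[2pt]
&\max_{\bx}\Pr\{\calU|\bx\}\lexe e^{-nE},
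\end{array}
\end{equation}
over sequences of protocols and in the exponential scale. The objective and the
first two constraints follow \cite{Mer}. The third is automatic for a single
observer. We will see that it can also be dropped when $\calP_0$ contains the
disconnected sources and $\EMD\le\EFA$.

\section{Preliminaries: A Counting Lemma}

For $\calT\subseteq\calX^n$, let $\calT_B=\{\bx_B:\bx\in\calT\}$.

\begin{lemma}
Consider any protocol, any $\calT\subseteq\calX^n$, any real $\ell$ and any
partition $\pi$ with $k$ blocks. Let
$y=\sum_{\bx\in\calT}\Pr\{\calC,\,L\le\ell\,|\,\bx\}$. Then
\begin{equation}\label{hyb}
\sum_{\bx\in\prod_{B\in\pi}\calT_B}\Pr\{\calU|\bx\}\ \ge\ y^ke^{-(k-1)\ell}-y.
\end{equation}
\end{lemma}

In words, a short protocol that works on $\calT$ must be fooled by many inputs
spliced together from members of $\calT$. This is the rectangle argument of
communication complexity, and it is close in spirit to the reduction to
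independence testing in \cite{TW15}.

\medskip\noindent{\it Proof.}
Fix the coins. The inputs that produce a given transcript $f$ form a Cartesian
product of $m$ sets. The transcripts are prefix--free, so at most $e^\ell$ of
them have length at most $\ell$. For each of these, let $\calT^f$ be the set of
members of $\calT$ that produce $f$ and lead to $\calC$.

Choose $\bu^B\in\calT^f$ for every $B\in\pi$, and define $\bx$ by
$\bx_B=\bu^B_B$. Then $\bx$ produces $f$, it is accepted, and the terminals in
$B$ output $\bu^B$. Hence different choices of $f$ and $(\bu^B)$ give different
inputs, and $\calU$ occurs unless all the $\bu^B$ coincide. By convexity, the
number of such inputs that lead to $\calU$ is
\[
\sum_f\big(|\calT^f|^k-|\calT^f|\big)\ \ge\
\Big(\sum_f|\calT^f|\Big)^ke^{-(k-1)\ell}-\sum_f|\calT^f|.
\]
Average over the coins and apply Jensen's inequality. \eop

\section{A Universally Optimal Protocol}

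\begin{theorem}
Fix $m$ and the alphabets. There is a sequence
$\epsilon_n=O(\sqrt{(\log n)/n})$ such that the following hold for every
$E\ge0$.

\noindent (a) There is an $E$--sound protocol that always accepts, such that for
every type $Q$, every $\bx\in\calT(Q)$ and every $\Delta\ge0$,
\begin{equation}\label{tail}
\Pr\{L>n[R(Q,E)+\Delta+\epsilon_n]\,|\,\bx\}\le e^{-n(E+\Delta)}.
\end{equation}

\noindent (b) Consider any protocol for which $\calU$ has probability at most
$e^{-nE}$ under every disconnected memoryless source, in particular any
$E$--sound protocol. For every type $Q$, every $\Delta>0$ and $\bX$ uniform on
$\calT(Q)$,
\begin{equation}\label{conv}
\Pr\{\calC,\ L\le n[R(Q,E)-\Delta]\}\le2\tau e^{-n\Delta/2}.
\end{equation}
\end{theorem}

\noindent{\it Proof of part (b).}
Let $\eta$ be the left side of (\ref{conv}), and suppose that
$\eta>2\tau e^{-n\Delta/2}$. Write $K=K(Q,E)$. Let $\pi$,with $k$ blocks, attain the minimum in the definition of $K$, so that
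$I_\pi(Q)\le E+(k-1)K$. Apply Lemma 1 with $\calT=\calT(Q)$ and
$\ell=n[H(Q)-K-\Delta]$. Since $y\ge\eta e^{nH(Q)}/\tau$, we have
$ye^{-\ell}>2$, and so the right side of (\ref{hyb}) is at least
$\frac12y^ke^{-(k-1)\ell}$. Under $Q_\pi$, every member of $\prod_B\calT_B$ has
probability $\exp\{-n\sum_BH_Q(B)\}$. Therefore
\[
Q_\pi(\calU)\ge\frac12\Big(\frac\eta\tau\Big)^k
e^{-n[I_\pi(Q)-(k-1)(K+\Delta)]}
>2^{k-1}e^{n\Delta(k/2-1)}e^{-nE}>e^{-nE},
\]
a contradiction. \eop

The rest of this section proves part (a).

\subsection{Labels and candidates}

A {\it packet} consists of $b=\lceil\sqrt{n\ln n}\rceil$ bits. Put
$\delta=(b\ln2)/n$ and $J=\lceil(\ln|\calX|)/\delta\rceil+m$. For each $j$,
give every sequence in $\calX_j^n$ a {\it label} of $J$ packets, with all bits
independent and uniform. During the protocol, terminal $j$ reveals a growing
prefix $f_j$ of the label of $\bx_j$. We call $f=(f_1,\ldots,f_m)$ the
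{\it board}. If $f_j$ has $r_j/\delta$ packets, we call $r=(r_1,\ldots,r_m)$ the
{\it state} and write $r(S)=\sum_{j\in S}r_j$.

A {\it tuple} is a family $\bu=(\bu_j)_{j\in S}$, $\bu_j\in\calX_j^n$, with a
non--empty {\it support} $S\subseteq\calM$. Its {\it entries} are the pairs
$(j,\bu_j)$. Define
\[
\phi_{\bu}(B)=\hat H(\bu_B)-r(B),\qquad B\subseteq S,
\]
and call $\phi_{\bu}(S)$ the {\it level} of $\bu$. The tuple is a
{\it candidate} if
\begin{enumerate}
\item[(C1)] the label of $\bu_j$ begins with $f_j$ for every $j\in S$, and
\item[(C2)] $\phi_{\bu}(S)\le\phi_{\bu}(B)$ for every non--empty $B\subseteq S$.
\end{enumerate}
Condition (C2) reads $r(S\setminus B)\ge\hat H(\bu_S)-\hat H(\bu_B)$. These are
the Slepian--Wolf conditions for each terminal in $S$ to decode $\bu$.

\begin{lemma}
There is an integer $t=O(n)$ such that, with $N=\lceil e(t+1)^m\tau\rceil$, the
labels have the following property with probability at least $1/2$. For every
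board, each entry belongs to at most $N$ candidates, and at most $N$ candidates
have non--positive level.
\end{lemma}

\noindent{\it Proof.}
We bound a high moment, as is done for subgraph counts in \cite{JOR}. Fix a
board and an entry $(j,\bv)$. Let $Z$ count the tuples that contain this entry,
satisfy (C2), and satisfy (C1) at all coordinates other than $j$. Expand
$\bE Z^t$ as a sum over sequences of $t$ tuples.

Given fewer than $t$ earlier tuples, consider the next one, $\bu$, with support
$S$. Let $B$ consist of $j$ and of the coordinates where $\bu$ repeats an
earlier entry. Each coordinate is absent, new, or a repetition, so there are at
most $(t+1)^m$ possibilities for $(S,B,\bu_B)$. For each of them, (C2) and
(\ref{count}) leave at most $\tau e^{nr(S\setminus B)}$ choices of $\bu$. The
new entries match the board with probability $e^{-nr(S\setminus B)}$,
independently of the earlier ones. Hence $\bE Z^t\le[(t+1)^m\tau]^t$, and
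$\Pr\{Z>N\}\le e^{-t}$.

The same argument applies to the number of candidates of non--positive level.
The only change is that $B$ may be empty, in which case we use
$\hat H(\bu_S)\le r(S)$ in place of (C2). There are at most
$2^{m(bJ+1)}(m|\calX|^n+1)=e^{O(n)}$ events to control, so a union bound with a
suitable $t=O(n)$ completes the proof. \eop

The shared coins of the protocol are the labels, conditioned on the property in
Lemma 2. This conditioning at most doubles any probability.

For a given board, say that two candidates {\it touch} if they share an entry or
if both have non--positive level. Two different sequences in $\calX_j^n$
{\it conflict} if they are the $j$--th components of two touching candidates. A
sequence belongs to at most $N$ candidates, each of which touches at most
$(m+1)N$ candidates. Thus a greedy rule colors $\calX_j^n$ with $(m+1)N^2+1$
colors so that conflicting sequences get different colors. This coloring depends
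only on the labels and the board, and so it is known to all terminals.

\subsection{Views and the protocol}

Suppose that each terminal $j$ has announced the color of $\bx_j$. Call a
candidate {\it admissible} if all its entries have the announced colors.

If two admissible candidates, with supports $S$ and $S'$, share an entry, then
by the coloring they agree on all of $S\cap S'$. We claim that their union
$\bw$ is again an admissible candidate. Only (C2) needs checking. Let
$B\subseteq S\cup S'$ be non--empty, say $B\cap S\ne\emptyset$. Since
$\phi_{\bw}$ is submodular,
\[
\phi_{\bw}(B\cup S)\le\phi_{\bw}(B)+\phi_{\bw}(S)-\phi_{\bw}(B\cap S)
\le\phi_{\bw}(B).
\]
The set $B\cup S$ meets $S'$, so the same step gives
$\phi_{\bw}(S\cup S')\le\phi_{\bw}(B\cup S)$. This proves the claim.

The single entry $(j,\bx_j)$ is an admissible candidate. Consequently, there is
a unique largest admissible candidate that contains it. We call this candidate
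the {\it view} of terminal $j$. The terminal can compute its view, and views
have the following properties.
\begin{enumerate}
\item[(V1)] Two views are either identical or have no entry in common. This
follows from maximality and the claim above.
\item[(V2)] If the true tuple $\bx_S$ satisfies (C2), it is contained in the
view of every $j\in S$, because it is an admissible candidate.
\item[(V3)] If all views are identical, they are equal to $\bx$.
\end{enumerate}

Let $\Lambda=2(J+1)^m(m2^m\tau)^m$ and $E'=E+\frac1n\ln(\tau\Lambda)$. The
protocol starts with an empty board and repeats the following round.
\begin{enumerate}
\item Each terminal announces the color of its sequence for the current board.
\item Each terminal announces the support and the type of its view. Let
$\gamma$ be the largest level of a view.
\item The two stopping rules are checked, in this order.
\begin{enumerate}
\item[(S1)] If $\gamma\le0$, stop. Each $\bx_j$ is then the only sequence of its
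color among the $j$--th components of candidates of non--positive level. All
terminals therefore recover $\bx$ without error.
\item[(S2)] If all views have support $\calM$ and the same type $Q'$, and
$\gamma\le K(Q',E')$, stop. Each terminal outputs its view.
\end{enumerate}
\item Otherwise, the first terminal whose view has level $\gamma$ sends the next
packet of its label.
\end{enumerate}

\subsection{Analysis}

Fix an input $\bx$ of type $Q$. The next two lemmas concern the run in which
(S2) is disabled. The actual run is an initial segment of it. The first lemma is
deterministic: it bounds the rate spent in reaching a given level, however wrong
the views may have been.

\begin{lemma}
Let $0\le g\le H(Q)$. If $\gamma>g$ in all rounds before the current one, then
the current state satisfies $r(\calM)\le H(Q)-g+m\delta$.
\end{lemma}

\noindent{\it Proof.}
Write $\phi=\phi_{\bx}$, and let $W=\{j:r_j>0\}$. We prove by induction on the
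number of packets sent that
\begin{equation}\label{inv}
\phi(S)\ge g-|S|\delta\qquad\mbox{for every non--empty }S\subseteq W.
\end{equation}
Suppose that $j$ is about to send a packet, so that its view has level above
$g$. Let $j\in S\subseteq W\cup\{j\}$. It suffices to show that
$\phi(S)\ge g-(|S|-1)\delta$ before the packet is sent.

If $\bx_S$ satisfies (C2), then by (V2) it is part of the view of $j$. Condition
(C2) for that view gives $\phi(S)>g$. Otherwise $|S|\ge2$, and there are two
cases. If $j\in W$, then $\phi(S)>\phi(B)$ for some non--empty proper subset $B$
of $S\subseteq W$. If $j\notin W$, then $r_j=0$ and
$\phi(S)\ge\phi(S\setminus\{j\})$. In both cases the induction hypothesis gives
the required bound.

If $W$ is empty, the lemma is trivial. Otherwise (\ref{inv}) gives
$r(\calM)=r(W)\le H_Q(W)-g+m\delta$. \eop

Taking $g=0$ shows that at most $J$ packets are ever requested. Thus the labels
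are long enough, and the run ends within $J+1$ rounds.

\begin{lemma}
(a) For $0\le g\le H(Q)$, the probability that the views are not all equal to
$\bx$ in the first round with $\gamma\le g$ is at most
$\Lambda\exp\{-n[G_Q(g)-m\delta]\}$.

\noindent (b) Fix a type $Q'$ and a real $g$. The probability that in some round
all views have support $\calM$ and type $Q'$, $\gamma\le g$, and the views are
not all equal to $\bx$, is at most $\Lambda\exp\{-nG_{Q'}(g)\}$.
\end{lemma}

\noindent{\it Proof.}
If the views are not all equal to $\bx$, then by (V3) the classes of terminals
with identical views form a partition $\pi$. For a fixed state $r$, partition
$\pi$ and real $a$, consider the following event. There are tuples $\bw^B$,
$B\in\pi$, such that each $\bw^B$ extends $\bx_B$, has level at most $a$, and
satisfies (C1) for the board that $\bx$ produces in state $r$, and no two of
these tuples share an entry. By (V1), this event occurs whenever the run is in
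state $r$, the views induce $\pi$, and $\gamma\le a$. Its definition involves
only the labels and not the course of the run.

Let $S_B$ be the support of $\bw^B$. The entries $(i,\bw^B_i)$,
$i\in S_B\setminus B$, $B\in\pi$, are different from each other and from the
entries of $\bx$. For the unconditioned labels, they all match the board with
probability $\prod_Be^{-nr(S_B\setminus B)}$. Sum over the supports, and then
over the tuples by means of (\ref{count}). The event has probability at most
\begin{equation}\label{key}
\prod_{B\in\pi}2^m\tau e^{n[a-\phi_{\bx}(B)]}\le(2^m\tau)^m
\exp\Big\{-n\Big[\sum_{B\in\pi}H_Q(B)-r(\calM)-|\pi|a\Big]\Big\}.
\end{equation}

For part (a), take $a=g$. By Lemma 3, only states with
$r(\calM)\le H(Q)-g+m\delta$ are relevant. For these, the bracket on the right
side of (\ref{key}) is at least $G_Q(g)-m\delta$.

For part (b), take $a=H(Q')-r(\calM)$, which is the common level of the views,
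and consider only states with $a\le g$. Since each $\bw^B$ extends $\bx_B$, only
partitions with $H_Q(B)=H_{Q'}(B)$ for all blocks are relevant. The bracket is
then $I_\pi(Q')-(|\pi|-1)a\ge G_{Q'}(g)$.

There are at most $(J+1)^m$ states and $m^m$ partitions, and the conditioning of
the labels costs a factor of two. This accounts for $\Lambda$. \eop

\noindent{\it Proof of Theorem 1(a).}
A wrong output can only be produced by (S2), with $0<\gamma\le K(Q',E')$ for
some type $Q'$. By Lemma 4(b) and (\ref{GK}), this has probability at most
$\tau\Lambda e^{-nE'}=e^{-nE}$. Thus the protocol is $E$--sound.

Steps 1 and 2 take a fixed number $V=O(\ln N)$ of nats per round, so
$L\le nr(\calM)+(J+1)V$. Define
\begin{equation}\label{eps}
n\epsilon_n=2mn\delta+\ln(\tau\Lambda)+(J+1)V=O(\sqrt{n\log n}).
\end{equation}
Let $g=K(Q,E')-\Delta-m\delta$. If $g\le0$, Lemma 3 at level zero shows that the
final state always satisfies
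\begin{equation}\label{fin}
r(\calM)\le H(Q)-g+m\delta=R(Q,E')+\Delta+2m\delta.
\end{equation}
If $g>0$, then $G_Q(g)\ge E'+\Delta+m\delta$ by (\ref{GK}). By Lemma 4(a),
except with probability $e^{-n(E+\Delta)}$, all views equal $\bx$ in the first
round with $\gamma\le g$. The protocol then stops in this round at the latest,
and Lemma 3 gives (\ref{fin}) again. Finally, (\ref{fin}) implies
$L\le n[R(Q,E)+\Delta+\epsilon_n]$. \eop

\section{Applying Theorem 1 to Joint Detection and Compression}

We now return to problem (\ref{prob}). Let $\calB=\{Q:\calD(Q\|P_1)<\EMD\}$.

\begin{theorem}
Assume that $\EFA\le E$.

\noindent (a) The constraints of (\ref{prob}) can be met if and only if
\begin{equation}\label{feas}
\calD(Q\|P_0)\ge\EFA\qquad\mbox{for all }Q\in\calB,\ P_0\in\calP_0.
\end{equation}

\noindent (b) If (\ref{feas}) holds, and either $\theta\le1$ or $\EMD\le E$,
then the smallest attainable exponential growth rate of
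$\bE_1[e^{\theta L}|\calA]$ is
\begin{equation}\label{ec}
e_c=\sup_{Q\in\calB}\,[\theta R(Q,E)-\calD(Q\|P_1)].
\end{equation}

\noindent (c) Suppose that (\ref{feas}) holds, that $\calP_0$ contains all
disconnected sources, and that $\EMD\le\EFA$. Drop the third constraint of
(\ref{prob}), and count wrong reconstructions as misdetections, that is, replace
the second constraint by $P_1(\calC^c)\lexe e^{-n\EMD}$. Then for every
$\theta>0$, the smallest growth rate is (\ref{ec}) with $E=\EFA$.
\end{theorem}

\noindent{\it Proof.}
We begin with the converse statements. Fix $Q\in\calB$, and take types
$Q_n\to Q$ with the same support as $Q$. By the MD constraint, an input drawn
uniformly from $\calT(Q_n)$ is accepted with probability tending to one. The FA
constraint then forces (\ref{feas}). The third constraint shows that $\calC$
also has conditional probability tending to one. For any $\zeta\in(0,E)$, the
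protocol is $(E-\zeta)$--sound for large $n$. By Theorem 1(b), with conditional
probability tending to one, the data are accepted and
$L>n[R(Q_n,E-\zeta)-\zeta]$. Letting $\zeta\to0$ gives
\[
\liminf_{n\to\infty}\frac1n\ln\bE_1[e^{\theta L}|\calA]
\ge\theta R(Q,E)-\calD(Q\|P_1).
\]
The same argument applies in part (c). There, the modified MD constraint
controls $\calC$ directly, and since $\calU\subseteq\calA$, the FA constraint
supplies the hypothesis of Theorem 1(b).

For achievability, note that when the protocol of Section 4 stops, the outputs
have a common type $Q'$ that is publicly known. Both rules below accept only if
$Q'\in\calB$, and both are $E$--sound. By (\ref{feas}), their FA probability is
at most $\tau e^{-n\EFA}+e^{-nE}$. Both also have $P_1(\calA)\to1$, so the
conditioning on $\calA$ does not affect the exponent.

Suppose first that $\EMD\le E$. Accept if $Q'\in\calB$ and
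$L\le n[R(Q',E)+\epsilon_n]$. By Theorem 1(a),
$P_1(\calC^c)\le\tau e^{-n\EMD}+2e^{-nE}$. The probability of accepting with a
given output type $Q'\in\calB$ is at most
$e^{-n\calD(Q'\|P_1)}+e^{-nE}\le2e^{-n\calD(Q'\|P_1)}$. Summing over $Q'$ gives
(\ref{ec}). This rule also serves for part (c).

For general $\EMD$, allow (S2) only when $Q'\in\calB$, and accept if and only if
the output type is in $\calB$. A rejection can now occur only through (S1),
which never errs. Hence $P_1(\calA^c)\le\tau e^{-n\EMD}$, which completes part
(a).

It remains to bound the cost of this second rule for $\theta\le1$. If the true
type $Q$ is in $\calB$, the proof of (\ref{tail}) is unchanged. Since $L=O(n)$
always, integration of (\ref{tail}) gives
$\bE[e^{\theta L}|\bx]\le O(n)e^{n\theta[R(Q,E)+\epsilon_n]}$. These types
therefore contribute at most $e^{ne_c+o(n)}$.

If $Q\notin\calB$, acceptance requires a false stop by (S2), with some
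$Q'\in\calB$ and $r(\calM)=R(Q',E')+\Delta$, $\Delta\ge0$. There are
polynomially many such pairs $(Q',\Delta)$. By Lemma 4(b) and (\ref{GK}), each
occurs with probability at most $e^{-n\Delta}$ given $\bx$. The types outside
$\calB$ have total probability at most
$\tau e^{-n\EMD}\le\tau e^{-n\calD(Q'\|P_1)}$. Each pair thus contributes at
most
\[
\exp\{n[\theta R(Q',E)-\calD(Q'\|P_1)-(1-\theta)\Delta]+o(n)\}
\le e^{ne_c+o(n)}.
\]
This completes the proof. \eop

\section{Discussion and Examples}

Condition (\ref{feas}) is the one that a single observer of all the data would
face. Distributing the data therefore affects only the cost, in which the
empirical entropy is replaced by $R(Q,E)$.

At $E=0$, $R(Q,E)$ is the omniscience rate of \cite{CN,CZ}. It then grows as a
convex, piecewise linear function of $E$, with slope $1/(|\pi|-1)$, where $\pi$
is the minimizing partition. At $E=\min_\pi I_\pi(Q)$ it reaches $H(Q)$ and
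stays there: the data can then be read off the transcript, and nothing is left
to verify. The slope has a simple explanation. If the terminals are split into
$k$ groups with disjoint views, every further packet has to fool the $k-1$
groups that did not send it. A separate checksum is sized as though the split
were always into two groups and the packets already sent gave no protection. The
changes of slope are phase transitions, at which the most dangerous split
changes.

\medskip\noindent{\it Example 1.}
Let $X_1,\ldots,X_{m-1}$ be independent fair bits, and let $X_m$ be their sum
modulo two. Then $H(Q)=(m-1)\ln2$, and $I_\pi(Q)=\ln2$ for every partition. For
$E\le\ln2$,
\[
R(Q,E)=R(Q,0)+\frac{E}{m-1},
\]
whereas data exchange followed by a checksum has rate $R(Q,0)+E$.

\medskip\noindent{\it Example 2.}
Place $m\ge3$ terminals on a ring, and let each adjacent pair share an
independent fair bit. Then $I_\pi(Q)/\ln2$ is the number of links between
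different blocks. This number is at least $|\pi|$, with equality when the blocks
are arcs. Hence
\[
R(Q,E)=\left\{\begin{array}{ll}
(m-1)\ln2-(\ln2-E)/(m-1),&0\le E\le\ln2,\\
(m-2)\ln2+E,&\ln2\le E\le2\ln2,\\
m\ln2,&E\ge2\ln2.
\end{array}\right.
\]
At $E=\ln2$, the most dangerous split changes from $m$ isolated terminals to two
arcs.

\section{Other Variants of the Problem}

\subsection{The reliability function of data exchange}

Consider plain data exchange for a memoryless source $P$, with no detection or
soundness constraint. The protocol always accepts, and $L\le n\rho+o(n)$ must
hold surely. Let $e(\rho)$ be the supremum of
$\liminf-\frac1n\ln P(\calU)$ over such sequences of protocols.

\begin{theorem}
For every $\rho>0$,
\begin{equation}\label{rel}
\min_Q\big\{\calD(Q\|P)+[G_Q(H(Q)-\rho)]_+\big\}\le e(\rho)\le
\inf\{\calD(Q\|P):R(Q,0)>\rho\},
\end{equation}
and the lower bound is achieved by protocols that do not depend on $P$. If $P$
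is strictly positive and not uniform, there is $\rho_1>R(P,0)$ such that the two
bounds coincide for $R(P,0)<\rho<\rho_1$.
\end{theorem}

\noindent{\it Proof.}
Every protocol is $0$--sound. The upper bound therefore follows from Theorem
1(b), applied to types that approach a given $Q$ with $R(Q,0)>\rho$.

For the lower bound, replace (S2) by the following rule: when
$r(\calM)>\rho+m\delta$, stop and output the views. Let the input have type $Q$,
and put $g=H(Q)-\rho$. If $g\le0$, Lemma 3 shows that (S1) is reached in time.
If $g>0$, it shows that a round with $\gamma\le g$ is reached in time, and Lemma
4(a) bounds the probability that some view differs from $\bx$ in that round.
Once $\bx$ satisfies (C2), it continues to do so, and by (V2) the views remain
correct. Summation over the types gives the lower bound.

For the last assertion, define the concave functions
\[
R_\pi(Q)=\frac1{|\pi|-1}\sum_{B\in\pi}[H(Q)-H_Q(B)].
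\]
Then $R(Q,0)=\max_\pi R_\pi(Q)$, and the lower bound in (\ref{rel}) is at least
$\min_\pi a_\pi(\rho)$, where
\[
a_\pi(\rho)=\min_Q\{\calD(Q\|P)+[\rho-R_\pi(Q)]_+\}.
\]
The uniform distribution is the only maximizer of $R_\pi$. Indeed, a maximizer
$Q(x)$ must be a function of $x_B$ alone for every block $B$, and so it is
constant. Moving from $P$ toward the uniform distribution therefore increases
$R_\pi$ at least linearly, at a quadratic cost in divergence. Consequently, the
convex function $e_\pi(s)=\min\{\calD(Q\|P):R_\pi(Q)\ge s\}$ satisfies
$e_\pi(R_\pi(P)+z)=O(z^2)$. By convexity, it is $1$--Lipschitz on
$(-\infty,R_\pi(P)+\zeta)$ for some $\zeta>0$.

If $R_\pi(P)=R(P,0)$ and $\rho$ is in this interval, it follows that
$a_\pi(\rho)\ge e_\pi(\rho)$. By continuity, $e_\pi(\rho)$ is at least the upper
bound in (\ref{rel}), which therefore tends to zero as $\rho\downarrow R(P,0)$.
For every other partition, $a_\pi(\rho)\ge a_\pi(R(P,0))>0$. Thus all the
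$a_\pi(\rho)$ are at least the upper bound when $\rho$ is close enough to
$R(P,0)$. \eop

\subsection{Secret key agreement}

Let the task that follows acceptance be the generation of a secret key. No
reconstruction is required, and the terminals may also use private coins. All
coins take finitely many values. Let $F$ consist of the transcript and the
shared coins, and let terminal $j$ output
$Z_j\in\{1,\ldots,\lceil e^{n\kappa}\rceil\}$. We say that the rate $\kappa$ is
{\it $E$--achievable} for a memoryless source $P$ if some sequence of protocols
meets two conditions.
\begin{enumerate}
\item Under $P$, the data are accepted with probability tending to one, and
$(Z_1,\ldots,Z_m,F)$ is within total variation $o(1)$ of $(Z,\ldots,Z,F)$, where
$Z$ is uniform and independent of $F$.
\item For every input, the probability of accepting with unequal keys is at most
$e^{-nE}$.
\end{enumerate}

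\begin{theorem}
For every $E>0$, the supremum of the $E$--achievable key rates is $K(P,E)$.
\end{theorem}

As $E\to0$, this becomes the secret key capacity of \cite{CN,CZ}.

\medskip\noindent{\it Proof.}
Run the protocol of Theorem 1, and let each terminal apply a common, publicly
chosen two--universal hash function to its output. Condition 2 follows from
soundness. For any $\zeta>0$, outside an event of vanishing probability, $\bX$
has probability at most $e^{-n[H(P)-\zeta]}$ and, given the coins, the
transcript lies in a set of size at most $e^{n[R(P,E)+\zeta]}$. By the leftover
hash lemma (see, e.g., \cite{BBCM}), the hash value is then asymptotically
uniform and independent of $F$ at any rate below $H(P)-R(P,E)-2\zeta$. Rate zero
is trivially achievable.

For the converse, which refines the divergence bound of \cite{CN}, let
$\kappa>0$ and fix a partition $\pi$ with $k$ blocks. Let $Y_B$ consist of the
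data and the private coins of block $B$, and let $Y=(Y_B)$. Denote the laws of
$(Y,F)$ under $P$ and $P_\pi$ by $\mathsf P$ and $\mathsf Q$, and put
$\mathsf P'=\mathsf P_F\prod_B\mathsf P_{Y_B|F}$. By the product structure of
transcripts, $\mathsf Q(y,f)$ is a product of functions of the pairs $(y_B,f)$.
Thus $\mathsf P'\ll\mathsf Q$, and $\ln(\mathsf P'/\mathsf Q)$ is a sum of such
functions, so it has the same mean under $\mathsf P$ and $\mathsf P'$. Hence
\[
nI_\pi(P)=\calD(\mathsf P\|\mathsf Q)
=\calD(\mathsf P\|\mathsf P')+\calD(\mathsf P'\|\mathsf Q).
\]
Let $Z_B$ be the key of one terminal in $B$. By data processing and condition 1,
\[
\calD(\mathsf P\|\mathsf P')\ge\sum_BH(Z_B|F)-H\big((Z_B)_{B\in\pi}|F\big)
=(k-1)n\kappa-o(n).
\]
Under $\mathsf P'$, the keys $Z_B$ are conditionally independent and nearly
uniform given $F$. Acceptance with unequal keys therefore has probability
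$1-o(1)$ under $\mathsf P'$, and at most $e^{-nE}$ under $\mathsf Q$. Thus
$\calD(\mathsf P'\|\mathsf Q)\ge nE-o(n)$, and we conclude that
$(k-1)\kappa\le I_\pi(P)-E$. \eop

\subsection{Sources with unknown memory}

For a stationary ergodic source $\mu$ over $\calX$, define $R(\mu,E)$ as before,
with each $H_Q(S)$ replaced by the entropy rate $\bar H(S)$ of the components in
$S$.

\begin{theorem}
Let $E>0$. There is a sequence of $E$--sound protocols that always accept, such
that $\mu\{L>n[R(\mu,E)+\Delta]\}\to0$ for every stationary ergodic $\mu$ and
every $\Delta>0$. Conversely, every sequence of $E$--sound protocols satisfies
$\mu\{\calC,\ L\le n[R(\mu,E)-\Delta]\}\to0$.
\end{theorem}

\noindent{\it Proof.}
Cut the data into $n'=\lfloor n/d\rfloor$ blocks of length
$d=\lceil\log_2\log_2n\rceil$, and send the remainder uncoded. Run the protocol
of Section 4 on the alphabet $\calX^d$, with exponent $nE/n'$ and packets of
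$b=\lceil\sqrt{n\ln n}\rceil$ bits. Now $\ln\tau$, $\ln\Lambda$ and $V$ are
polylogarithmic in $n$, and $J=O(n/b)$, so the overhead (\ref{eps}) is $o(n)$.
For any finite--alphabet ergodic process, $1/d$ times the empirical entropy of
the non--overlapping $d$--blocks converges almost surely to the entropy rate
\cite[Theorem II.3.5]{Shi}. Applying this to each subset of the terminals and
using (\ref{tail}) gives the first assertion.

For the second, fix $0<\zeta<\Delta/4$. Let $\calT$ be the set of all $\bx$ with
$|\frac1n\ln\mu(\bx_S)+\bar H(S)|\le\zeta$ for every $S$. Then $\mu(\calT)\to1$
by the Shannon--McMillan theorem. Put $\ell=n[R(\mu,E)-\Delta]$ and
$\eta=\mu\{\bX\in\calT,\ \calC,\ L\le\ell\}$. In Lemma 1 we have
$y\ge\eta e^{n[\bar H(\calM)-\zeta]}$, and by soundness the left side of
(\ref{hyb}) is at most $e^{-nE}\prod_Be^{n[\bar H(B)+\zeta]}$. The computation
in the proof of Theorem 1(b) now applies with $\tau$ replaced by $e^{2n\zeta}$.
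It gives $\eta\le2e^{2n\zeta-n\Delta/2}\to0$. \eop

\section{Conclusion}

We have found the exact first--order cost of exchanging data among any number of
terminals when a false reconstruction must be exponentially unlikely for every
input. One protocol is optimal for all joint types. It leads to the solution of
the multiterminal joint detection and compression problem in the range covered
by Theorem 2.

Several questions remain open. We have not determined the cost exponent when
$\EFA>E$, or when both $\theta>1$ and $\EMD>E$. In the latter case, the rare
long runs allowed by (\ref{tail}) may dominate. The two bounds of Theorem 3 need
not meet at high rates. Our converse for data exchange relies on all terminals
reconstructing, and so it does not cover lossy reconstruction or terminals that
only help. Finally, the protocol uses exhaustive search and exponentially many
shared random bits, and it would be useful to have an efficient version.

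\begin{thebibliography}{99}
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with
communication constraints,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~32,
no.~4, 1986.
\bibitem{BBCM} C.~H.~Bennett, G.~Brassard, C.~Cr\'epeau and U.~M.~Maurer,
``Generalized privacy amplification,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.~41, no.~6, 1995.
\bibitem{CZ} C.~Chan and L.~Zheng, ``Mutual dependence for secret key
agreement,'' {\it Proc.\ CISS}, 2010.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press,
2011.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple
terminals,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~50, no.~12, 2004.
\bibitem{JOR} S.~Janson, K.~Oleszkiewicz and A.~Ruci\'nski, ``Upper tails for
subgraph counts in random graphs,'' {\it Israel J.\ Math.}, vol.~142, 2004.
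\bibitem{KPD} G.~Katz, P.~Piantanida and M.~Debbah, ``Distributed binary
detection with lossy data compression,'' arXiv:1601.01152, 2016.
\bibitem{Mer} N.~Merhav, ``Asymptotically optimal decision rules for joint
detection and source coding,'' arXiv:1310.4939, 2013.
\bibitem{Orl} A.~Orlitsky, ``Interactive communication of balanced distributions
and of correlated files,'' {\it SIAM J.\ Discrete Math.}, vol.~6, no.~4, 1993.
\bibitem{RW} M.~S.~Rahman and A.~B.~Wagner, ``On the optimality of binning for
distributed hypothesis testing,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~58,
no.~10, 2012.
\bibitem{Shi} P.~C.~Shields, {\it The Ergodic Theory of Discrete Sample Paths},
American Mathematical Society, 1996.
\bibitem{SHA} H.~Shimokawa, T.~S.~Han and S.~Amari, ``Error bound of hypothesis
testing with data compression,'' {\it Proc.\ ISIT}, p.~114, 1994.
\bibitem{TVW} H.~Tyagi, P.~Viswanath and S.~Watanabe, ``Interactive
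communication for data exchange,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~64,
no.~1, 2018.
\bibitem{TW15} H.~Tyagi and S.~Watanabe, ``Converses for secret key agreement
and secure computing,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~61, no.~9,
2015.
\bibitem{TW17} H.~Tyagi and S.~Watanabe, ``Universal multiparty data exchange
and secret key agreement,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~63, no.~7,
2017.
\bibitem{Wat} S.~Watanabe, ``On sub--optimality of random binning for
distributed hypothesis testing,'' arXiv:2201.13005, 2022.
\bibitem{WG} Z.~Wen and A.~Gohari, ``A new upper bound for distributed
hypothesis testing using the auxiliary receiver approach,'' arXiv:2409.14148,
2024.
\bibitem{Wit} H.~S.~Witsenhausen, ``The zero--error side information problem and
chromatic numbers,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~22, no.~5, 1976.
\bibitem{WW} H.~Wu and S.~Watanabe, ``Distributed hypothesis testing against
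dependence,'' arXiv:2608.24403, 2026.
\end{thebibliography}

\end{document}
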